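# The switching rate needed for open-loop scheduling of control inputs in high-dimensional Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing feedback for a control-affine system with $d$ states and $m\ge2$ inputs can be applied one input at a time, amplified by $m$, if the inputs are switched fast enough. We ask how fast a state-independent schedule must switch to keep the whole basin of attraction. Suppose that each resulting vector field is $1$-Lipschitz and vanishes at the origin, and that the nominal closed loop decreases the Euclidean norm at exponential rate $1/\kappa$. For $\kappa_0\le\kappa\le d$, with $\kappa_0$ an absolute constant, we prove that the worst-case number of switches needed per unit time is, up to absolute constants,
$$\min\bigl\{m\kappa,\ (m^2d\kappa^2)^{1/3},\ d\kappa^2\bigr\}.$$
The three terms are attained by round robin, random reshuffling and independent sampling, respectively. The lower bound comes from a single smooth system on which every slower schedule has an exponentially diverging trajectory. For $m\ge4$ and $\kappa\ge\kappa_0$, round robin needs a worst-case rate of order $m\kappa$ already in the plane, even in its best order.

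## 1. Introduction

Consider the control-affine system
$$\dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,u_i(t),\qquad x(t)\in\mathbb R^d,\tag{1}$$
together with a stabilizing feedback $(u_i(\cdot))_{i=1}^m$. Suppose that the inputs share a resource, so that only one can be active at a time. Maheshwari, Srikant and Chatterjee [MSC19] proposed to multiply the active input by $m$, set the others to zero, and visit the inputs cyclically. For a hyperbolic equilibrium, they proved that every compact subset of the nominal basin is attracted if the switching frequency is high enough and diverges suitably with time.

Their motivation is systems in which $d$ and $m$ are both large, but their results give no value for the frequency. They name quantitative estimates and randomized scheduling as open directions.

This article determines how far the frequency can be lowered when round robin may be replaced by *any* open-loop schedule. The schedule may be aperiodic, may have unequal dwell times, and may be designed with complete knowledge of the system. We work with globally Lipschitz systems whose nominal closed loop decreases the Euclidean norm exponentially. Let $\kappa$ be the ratio of the Lipschitz constant to the decay rate, normalize the former to $1$, and put
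$$
\Phi(d,m,\kappa):=\min\bigl\{m\kappa,(m^2d\kappa^2)^{1/3},d\kappa^2\bigr\}=
\begin{cases}
m\kappa,& m\le d/\kappa,\\
(m^2d\kappa^2)^{1/3},& d/\kappa\le m\le d\kappa^2,\\
d\kappa^2,& m\ge d\kappa^2.
\end{cases}\tag{2}
$$
For $m\ge2$ and $\kappa_0\le\kappa\le d$ we establish the following.

1. There is a system on which no schedule with at most $c_0\Phi$ switches per unit time attracts all initial states. Here $c_0>0$ is an absolute constant.
2. On every system of the class, some schedule with at most $144\,\Phi$ switches per unit time is globally stabilizing.
3. For $m\ge4$, round robin in its best order needs a worst-case rate of order $m\kappa$. It is therefore optimal up to a constant factor precisely when $m\kappa/d$ stays bounded.

The first statement is the main contribution. In our example the direction of the state moves chaotically and reads out of the initial condition a number of bits per unit time proportional to $d$. These bits select which inputs push outward and which push inward. The pushes always sum to zero, so the nominal closed loop does not see them. A slow schedule, however, cannot balance the inputs over short windows, and some initial condition encodes enough of its future imbalances to diverge.

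Related work falls into three groups.

- Classical averaging gives exponential stability at a constant, sufficiently high frequency [Kha02, Chapter 10]. The switching rules of [BM10] stabilize systems with a stable convex combination, but may depend on the state. These are sufficient conditions.
- Random switching between vector fields with a common zero is studied in [BS19], one initial state at a time. Simultaneous attraction of all initial states is studied for Brownian flows in [DS11].
- Random and randomly permuted products of flows or gradient steps are analyzed in quantum simulation [COS19, CHKT21] and in optimization [MKR20].

The closest of these, [DS11] and [CHKT21], are discussed in Remarks 2.7 and 2.8. We know of no earlier lower bound for this problem that holds for all schedules and grows with the state dimension.

The results are stated in §2 and illustrated in §3, and §4 lists open questions. Appendix A contains the tools and Appendix B the proofs.

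### Notations

We write $[m]=\{1,\dots,m\}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the $\ell_1$ norm by $\|\cdot\|_1$. For $x\in\mathbb R^2$, the vector $x^\perp$ is $x$ rotated by $\pi/2$. Smooth means $C^\infty$. A constant is *absolute* if it depends on no parameter, and $C$ denotes absolute constants whose value may change.

## 2. Main Results

### 2.1. Stability Definitions

Throughout, $m\ge2$. A *schedule* is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to[m]$ with finitely many switches in every bounded interval. Let $S_\sigma(t)$ be its number of switches in $(0,t]$. Its *rate* is
$$\nu(\sigma):=\limsup_{t\to\infty}S_\sigma(t)/t .$$
Given $1$-Lipschitz vector fields $F_1,\dots,F_m$ on $\mathbb R^d$ that vanish at $0$, let $x(t;\xi)$ solve
$$\dot x(t)=F_{\sigma(t)}(x(t)),\qquad x(0)=\xi.\tag{3}$$

**Definition 2.1.** The schedule $\sigma$ is *stabilizing* if $\sup_{\|\xi\|\le R}\|x(t;\xi)\|\to0$ as $t\to\infty$, for every $R>0$.

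Since $\|x(t;\xi)\|\le e^t\|\xi\|$, this implies Lyapunov stability, and hence global asymptotic stability. As in [MSC19], the schedule starts at the initial time.

### 2.2. Premise

Let $f$, $g_i$ and the feedbacks $u_i$ be smooth, with $f(0)=0$ and $u_i(0)=0$. The *modes* and the *nominal closed loop* are
$$F_i:=f+m\,g_iu_i,\qquad F:=\frac1m\sum_{i=1}^mF_i=f+\sum_{i=1}^m g_iu_i .$$
For $\kappa\ge1$ put $\lambda:=1/\kappa$. The class $\Sigma(d,m,\kappa)$ consists of the systems such that

- **(H-i)** every $F_i$ is $1$-Lipschitz on $\mathbb R^d$;
- **(H-ii)** $\langle x,F(x)\rangle\le-\lambda\|x\|^2$ for all $x\in\mathbb R^d$.

These systems satisfy the hypotheses of [MSC19], and their nominal basin is $\mathbb R^d$. Condition (H-i) concerns the amplified modes, which are the fields to which [MSC19] applies the chattering lemma. If the Lipschitz constant is $L$ and the decay rate is $L/\kappa$, rescaling time multiplies all rates below by $L$.

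The quantity of interest is
$$\nu^*(d,m,\kappa):=\sup_{\Sigma(d,m,\kappa)}\ \inf\{\nu(\sigma):\sigma\text{ is stabilizing}\}.$$
Note that the schedule is chosen after the system.

### 2.3. Main Results

The absolute constants $c_0>0$ and $\kappa_0\ge2\cdot10^4$ are fixed by the proofs in Appendix B.

#### 2.3.1. A lower bound for all schedules

**Theorem 2.2.** *Let $m\ge2$, $\kappa\ge\kappa_0$ and $d\ge1200\ln\kappa$. There is a system in $\Sigma(d,m,\kappa)$ such that every schedule with $\nu(\sigma)\le c_0\Phi(d,m,\kappa)$ admits an initial state $\xi$ with*
$$\|x(t;\xi)\|\ge e^{\lambda t}\qquad\text{for all }t\ge0.$$
*If $S_\sigma(t)\le1+c_0\Phi(d,m,\kappa)\,t$ for all $t$, one can take $\|\xi\|\le4$.*

The last assertion covers every schedule with dwell time at least $1/(c_0\Phi)$. Such a schedule cannot even attract a fixed ball.

#### 2.3.2. Schedules that attain the bound

Divide time into slots of length $\tau$, with one input active in each slot, so that $\nu(\sigma)\le1/\tau$. Group the slots into consecutive *sweeps* of $m$ slots. We consider three rules.

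- *Round robin* uses the same permutation of $[m]$ in every sweep.
- *Random reshuffling* draws an independent uniform permutation for every sweep.
- *Independent sampling* draws an independent uniform input for every slot.

**Theorem 2.3.** *Let $d\ge1$, $m\ge2$ and $\kappa\ge1$, and fix a system in $\Sigma(d,m,\kappa)$.*

*(a) If $1/\tau\ge3m\kappa$, round robin in any order is stabilizing.*

*(b) If $1/\tau\ge144\max\{m,\ \sqrt m\,\kappa,\ (m^2d\kappa^2)^{1/3}\}$, almost every realization of random reshuffling is stabilizing.*

*(c) If $1/\tau\ge15d\kappa^2$, almost every realization of independent sampling is stabilizing.*

*(d) If $1/\tau\ge4\kappa$, almost every realization of independent sampling drives Lebesgue-almost every initial state to $0$. If the modes are linear, almost every realization is stabilizing.*

Part (a) is the usual averaging estimate, included for its constant.

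**Corollary 2.4.** *Let $m\ge2$, $d\ge1200\ln\kappa$ and $\kappa_0\le\kappa\le d\sqrt m$. Then*
$$c_0\,\Phi(d,m,\kappa)\le\nu^*(d,m,\kappa)\le144\,\Phi(d,m,\kappa).$$
*In particular, this holds for all $m\ge2$ when $\kappa_0\le\kappa\le d$.*

*Proof.* The lower bound is Theorem 2.2. In the first and third cases of (2), apply Theorem 2.3(a) and (c). In the second case, $m\le d\kappa^2$ gives $m\le\Phi$, and $\kappa\le d\sqrt m$ gives $\sqrt m\,\kappa\le\Phi$, so part (b) applies. Finally, $\kappa\ge1200\ln\kappa$ for $\kappa\ge2\cdot10^4$. ∎

#### 2.3.3. The limit of round robin

**Theorem 2.5.** *Let $d\ge2$, $m\ge4$ and $\kappa\ge\kappa_0$. There is a system in $\Sigma(d,m,\kappa)$, with nominal closed loop $\dot x=-\lambda x$, that has the following property. For every order of the inputs and every $\tau$ with $1/\tau\le c_0m\kappa$, round robin has a trajectory bounded away from $0$.*

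Thus, for fixed $d\ge2$ and $\kappa\ge\kappa_0$, the worst-case rate of the best round robin grows linearly with $m$, whereas $\nu^*$ stays bounded.

**Remark 2.6.** The lower bounds concern the basin of attraction. In both examples every mode equals $-\lambda x$ near the origin, so local stability holds under every schedule. Theorem 2.3(d) shows that the growth of $\nu^*$ with $d$ and $m$ requires both nonlinearity and the demand that all initial states converge.

**Remark 2.7.** Dimitroff and Scheutzow [DS11] prove that a Brownian flow with bounded volatility has a random attractor once its inward drift exceeds a threshold that grows with the dimension. Theorem 2.3(c) is a switched analogue, and Lemma A.3 is a simple form of their covering argument. They also explain that exceptional initial states, determined by the future noise, can escape against an inward drift, and they cite a planar example. That example concerns one given noise process. Theorem 2.2 defeats every sufficiently slow schedule with one system and, in the range of Corollary 2.4, has the optimal dependence on all three parameters.

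**Remark 2.8.** Chen, Huang, Kueng and Tropp [CHKT21] compare random product formulas that work for all input states with those that work for one, and they include randomly permuted formulas. Their subject is finite-time approximation of linear unitary evolutions, where uniformity over the states costs a logarithm of the dimension. Here it costs a factor proportional to the dimension when $m$ is large. The comparison between a rate and an entropy behind Theorem 2.2 also recalls data-rate theorems [NEMM04], although here the active input sees the exact state.

## 3. An Illustration

Take $d=\kappa^2$ and let $\kappa\to\infty$. The table lists orders of growth of worst-case rates. Its entries follow from §2 and are not simulation results.

| Inputs $m$ | Best round robin | Best schedule | Attained by |
|---|---|---|---|
| $\kappa$ | $\kappa^2$ | $\kappa^2$ | round robin |
| $\kappa^3$ | $\kappa^4$ | $\kappa^{10/3}$ | random reshuffling |
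| $\kappa^5$ | $\kappa^6$ | $\kappa^4$ | independent sampling |

In each row the rate $4\kappa$ already suffices for almost every initial state. Testing a random schedule on randomly drawn initial states therefore cannot certify its basin.

## 4. Concluding remarks and future research directions

In the range of Corollary 2.4, no open-loop schedule improves in the worst case by more than a constant factor on the best of three elementary rules.

We have not determined $\nu^*$ when $\kappa>d\sqrt m$, or when $d$ is small compared with $\ln\kappa$. It would also be useful to know the optimal rate when the nominal closed loop is a contraction, and to derandomize Theorem 2.3(b) and (c) efficiently.

## Appendix A. Essential Ingredients

We use two standard facts. The unit ball or unit sphere of an $N$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^N$ points. By Hoeffding's lemma, a random variable $X$ with values in an interval of length $D$ satisfies $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2D^2/8}$.

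### A.1. Few sign vectors detect every imbalance

The first lemma is a variant of classical estimates for polytopes with few vertices; compare [BF88].

**Lemma A.1.** *Let $k\ge1$ and $1\le N\le2^k$ be integers, and put $b=\min\{1,\sqrt{k/N}\}$. There is a list of $2^{8k}$ vectors $v\in\{-1,1\}^N$, with repetitions allowed, such that*
$$\max_v\langle v,w\rangle\ge\tfrac b4\|w\|_1\qquad\text{for all }w\in\mathbb R^N.$$

*Proof.* If $N\le k$, list all sign vectors. Otherwise split $[N]$ into $k$ nonempty blocks of size at most $2N/k$.

Fix $w$ with $\|w\|_1=1$, and let $v$ be a uniform sign vector. For a block $I$, the sum $X_I=\sum_{i\in I}v_iw_i$ is symmetric and satisfies $\mathbb EX_I^4\le3(\mathbb EX_I^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(X_I\ge\|w_I\|/2)\ge3/32>2^{-4}$. The blocks are independent, so with probability at least $2^{-4k}$,
$$\langle v,w\rangle\ge\tfrac12\sum_I\|w_I\|\ge\tfrac12\sqrt{k/(2N)}\ge0.35\,b .$$
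The probability that all of $2^{8k}$ independent draws violate this inequality is at most $\exp(-2^{4k})$.

The $\ell_1$ unit sphere has a $(b/10)$-net with at most $(21\sqrt N)^N$ points, and
$$N\ln(21\sqrt N)\le2^k(4+k)<2^{4k}.$$
Hence some list achieves $0.35\,b$ at every net point. Passing to an arbitrary point of the sphere loses at most $b/10$. ∎

### A.2. A horseshoe

We construct an explicit horseshoe by the anti-integrable method of [AA90].

**Lemma A.2.** *There is a smooth map $V:\mathbb R\times\mathbb R^2\to\mathbb R^2$, $1$-periodic in its first argument, with*
$$\|V(s,z)\|+\|\partial_sV(s,z)\|\le C\|z\|,\qquad\|\partial_zV(s,z)\|\le C,$$
*that has the following property. For every sequence $(b_\ell)_{\ell\ge0}$ in $\{-1,1\}$, the equation $dz/ds=V(s,z)$ has a solution on $[0,\infty)$ with $\|z(s)\|\le4$ throughout and $b_\ell z_1(s)\ge1$ for $s\in[\ell,\ell+\frac12]$.*

*Proof.* Fix a smooth, compactly supported $\varphi$ with $\varphi(0)=0$ and $\varphi(a)=8(|a|-2)$ for $1\le|a|\le3$. Let $\rho_1,\rho_2\ge0$ be smooth and $1$-periodic, with integral $1$ over a period. Choose them supported, modulo $1$, in $(\frac12,\frac34)$ and $(\frac34,1)$ respectively. Set
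$$V(s,z)=\tfrac\pi2\rho_1(s)\,(z_2,-z_1)+\rho_2(s)\,(0,\varphi(z_1)).$$
The bounds are immediate. In each period a solution rests for half a unit, makes a quarter turn, and then moves along a segment. The period map is $(z_1,z_2)\mapsto(z_2,\varphi(z_2)-z_1)$.

With $a_{-1}:=0$, consider the equations
$$a_\ell=b_\ell\bigl(2+\tfrac18(a_{\ell-1}+a_{\ell+1})\bigr),\qquad\ell\ge0.$$
The right-hand side defines a contraction of the ball of radius $3$ in $\ell_\infty$. Its fixed point satisfies $b_\ell a_\ell\in[\frac54,\frac{11}4]$, and therefore $\varphi(a_\ell)=a_{\ell-1}+a_{\ell+1}$.

The solution starting at $(a_0,a_1)$ thus has $z(\ell)=(a_\ell,a_{\ell+1})$. These points lie in the disc of radius $4$. So do the intervening arcs and, by convexity, the segments. ∎

### A.3. From one initial state to all

**Lemma A.3.** *Assume (H-i). Let $\sigma$ be a random schedule whose pieces on the intervals $[nh,(n+1)h)$ are independent and identically distributed. Suppose that, for $p=12d\kappa$,*
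$$\mathbb E\|x(h;\xi)\|^p\le e^{-p\lambda h/2}\|\xi\|^p\qquad\text{for all }\xi.\tag{4}$$
*Then $\sigma$ is almost surely stabilizing.*

*Proof.* Fix a positive integer $R$ and let $t=nh$. Iterating (4) and applying Markov's inequality gives, for $\|\xi\|\le R$,
$$\mathbb P\bigl(\|x(t;\xi)\|>Re^{-\lambda t/4}\bigr)\le e^{-p\lambda t/4}=e^{-3dt}.$$
Choose an $Re^{-2t}$-net of the ball of radius $R$ with at most $(3e^{2t})^d$ points. The probability that this event occurs at some net point is at most $3^de^{-dt}$, which is summable in $n$.

The map $\xi\mapsto x(t;\xi)$ is $e^t$-Lipschitz. By the Borel–Cantelli lemma, almost surely and for all large $n$,
$$\sup_{\|\xi\|\le R}\|x(t;\xi)\|\le Re^{-\lambda t/4}+Re^{-t}.$$
Between consecutive sampling times the norm grows by at most the factor $e^h$. Intersecting these almost sure events over $R$ completes the proof. ∎

### A.4. Realizing prescribed modes

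**Lemma A.4.** *Let $F_1,\dots,F_m$ be smooth vector fields equal to $-\lambda x$ for $\|x\|\le\frac12$. Then they are the modes of a system (1) with smooth data, $f(0)=0$ and $u_i(0)=0$.*

*Proof.* Take any smooth $f$ equal to $-\lambda x$ on that ball; it may be repelling outside the unit ball. Put $u_i(x)=-\|x\|^2$ and $g_i=(F_i-f)/(mu_i)$, with $g_i(0)=0$. Each $g_i$ vanishes near $0$ and is therefore smooth. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 2.2

Put $k=\lfloor(d-2)/96\rfloor$ and $n=48k$. The hypotheses give $2n+2\le d$ and $k\ge d/200\ge6\ln\kappa$.

In Steps I and II we build a system from arbitrary integers $J\ge1$ and $2\le M\le m$ with $N:=JM\le2^k$. Step III chooses these integers. Steps IV and V produce the diverging trajectory. All scalar cutoff profiles are fixed once and for all.

**• Step-I: a chaotic field tangent to spheres.** Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. On $\{x'\ne0\}$ use the coordinates
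$$\ln\|x\|,\qquad s=\frac{\arg x'}{2\pi}\in\mathbb R/\mathbb Z,\qquad q=\frac{x''}{\|x'\|}.$$
Let $q^1,\dots,q^n\in\mathbb R^2$ be the first $n$ pairs of entries of $q$. Let $\chi(q)$ be a smooth radial cutoff equal to $1$ for $\|q\|\le4$ and to $0$ for $\|q\|\ge5$.

Call a smooth map $P(s,q)$ *tame* if $P$ and the operator norm of its derivative are bounded by an absolute constant on $\{\|q\|\le5\}$. On this cone $\|x'\|\ge\|x\|/6$, so the derivatives of $s$ and $q$ with respect to $x$ have norm at most $C/\|x\|$. Hence, for tame $P$, the map $\chi P$ extended by zero is smooth on $\mathbb R^d\setminus\{0\}$ and satisfies
$$\|\chi P\|\le C,\qquad\|D_x(\chi P)\|\le C/\|x\|.\tag{5}$$

With $V$ from Lemma A.2, define
$$W(s,q)=n^{-1/2}\bigl(V(s,\sqrt n\,q^1),\dots,V(s,\sqrt n\,q^n),0\bigr)\in\mathbb R^{d-2}.$$
Then $\|W\|+\|\partial_sW\|\le C\|q\|$, and $\partial_qW$ is block diagonal with blocks of norm at most $C$. So $W$ is tame. Set
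$$H_0(x)=\chi(q)\bigl(2\pi x'^\perp,\ \|x'\|\,W(s,q)\bigr),\qquad H(x)=H_0(x)-\frac{\langle x,H_0(x)\rangle}{\|x\|^2}\,x .$$
By (5) and the product rule, $\|H(x)\|\le C\|x\|$ and $\|DH(x)\|\le C$. Moreover $\langle x,H(x)\rangle=0$.

Radial vector fields do not change $s$ or $q$. Therefore, where $\|q\|\le4$, the field $H$ induces $\dot s=1$ and $\dot q=W(s,q)$.

**• Step-II: the modes.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{-1,1\}^n$. Since $e^{n/8}\ge2^{8k}$, the greedy Gilbert–Varshamov construction gives a set $\mathcal C$ of $2^{8k}$ words at mutual Hamming distance at least $n/4$. The points $c/\sqrt n$, $c\in\mathcal C$, are then at mutual Euclidean distance at least $1$.

Let $\operatorname{sat}:\mathbb R\to[-1,1]$ be smooth, with $\operatorname{sat}(a)=\operatorname{sign}a$ for $|a|\ge1$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=1$ and support in $[-\frac19,\frac19]$. Define
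$$\Theta(q)=n^{-1/2}\bigl(\operatorname{sat}(\sqrt n\,q^r_1)\bigr)_{r\in[n]},\qquad\psi_c(q)=\psi\bigl(\|\Theta(q)-c/\sqrt n\|^2\bigr).$$
The map $\Theta$ is tame. The functions $\psi_c$ are tame and have disjoint supports.

Split $[m]$ into $M$ groups whose sizes differ by at most one. Let $\gamma(i)$ be the group of input $i$, and let $\omega_\gamma$ be the fraction of inputs in group $\gamma$. Then
$$\omega_\gamma\le\min\{2/3,\ 2/M\}.\tag{6}$$
Index the vectors of Lemma A.1 as $v^c=(v^c_{j\gamma})_{j\in[J],\gamma\in[M]}$, with $c\in\mathcal C$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ with support in $(0,1)$ and integral $\frac12$. For $j\in[J]$, let $\beta_j$ be the $1$-periodic extension of $s\mapsto\beta(2Js-j+1)$ from $[0,1]$. Within a period it is supported in the *window* $(\frac{j-1}{2J},\frac j{2J})$ and has integral $\frac1{4J}$. Put
$$\alpha^c_i(s)=\frac1J\sum_{j=1}^J\beta_j(s)\Bigl(v^c_{j\gamma(i)}-\sum_{\gamma}\omega_\gamma v^c_{j\gamma}\Bigr),\qquad a_i(x)=\chi(q)\sum_{c\in\mathcal C}\psi_c(q)\,\alpha_i^c(s).$$

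We have $\sum_i\alpha_i^c=0$. Because the windows are disjoint, $|\alpha_i^c|\le2$ and $|d\alpha_i^c/ds|\le4\sup|\beta'|$. Because the supports of the $\psi_c$ are disjoint, the sum over $c$ is tame. Hence $a_i$ satisfies (5).

Let $\eta$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. The smooth fields $\eta(\|x\|)(H(x)+a_i(x)x)$ have derivatives bounded by an absolute constant $C_0\ge1$. In particular, $C_0$ does not depend on $d,m,J,M$. Put $\varepsilon=1/(2C_0)$ and
$$F_i(x)=-\lambda x+\varepsilon\,\eta(\|x\|)\bigl(H(x)+a_i(x)\,x\bigr).$$

These fields are $1$-Lipschitz, since $\lambda\le\frac12$. Since $\sum_ia_i=0$, their average satisfies $\langle x,F(x)\rangle=-\lambda\|x\|^2$. By Lemma A.4 they define a system in $\Sigma(d,m,\kappa)$. In the region $\{\|x\|\ge1,\ \|q\|\le4\}$, equation (3) reads
$$\frac d{dt}\ln\|x\|=-\lambda+\varepsilon\,a_{\sigma(t)}(x),\qquad\dot s=\varepsilon,\qquad\dot q=\varepsilon W(s,q).\tag{7}$$

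**• Step-III: the parameters.** Take $\kappa_0\ge384/\varepsilon$ and put $K=\varepsilon\kappa/192\ge2$. Choose
$$(M,J)=\begin{cases}\bigl(m,\ \lfloor\min\{K,(kK^2/m)^{1/3}\}\rfloor\bigr),&m\le kK^2,\\[2pt]\bigl(\lfloor kK^2\rfloor,\ 1\bigr),&m>kK^2.\end{cases}$$
In both cases $2\le M\le m$, $1\le J\le K$ and $J^2N\le kK^2$.

It follows that $N\le k\kappa^2\le2^k$, because $k\ge6\ln\kappa$ makes both $k$ and $\kappa^2$ at most $2^{k/2}$. So the construction applies. It also follows that the number $b$ of Lemma A.1 satisfies $J\le Kb$, that is,
$$\frac b{4J}\ge\frac1{4K}=\frac{48\lambda}\varepsilon.\tag{8}$$

Finally,
$$N\ge\tfrac12\min\{mK,(m^2kK^2)^{1/3},kK^2\}.$$
Since $k\ge d/200$ and $K/\kappa$ is absolute, a small enough absolute $c_0$ satisfies
$$c_0\Phi(d,m,\kappa)\le\varepsilon N/24.\tag{9}$$

**• Step-IV: the imbalance of a slow schedule.** Let $\nu(\sigma)\le c_0\Phi$. By (9),
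$$D:=\sup_{t\ge0}\bigl(S_\sigma(t)-\varepsilon Nt/12\bigr)\in[0,\infty).$$
Under the additional hypothesis of the theorem, $D\le1$.

Call $[\ell/\varepsilon,(\ell+1)/\varepsilon)$ *round* $\ell$, and let $S_\ell$ be the number of switches in it. Define $w^\ell\in\mathbb R^N$ by
$$w^\ell_{j\gamma}=\int_\ell^{\ell+1}\beta_j(s)\,\mathbf 1\{\gamma(\sigma(s/\varepsilon))=\gamma\}\,ds-\frac{\omega_\gamma}{4J}.$$

Suppose that window $j$ of this round contains $r$ switches. Then at most $r+1$ groups are used in it, and by (6) their total weight is at most $\frac23+\frac{2r}M$. Each unused group has $|w^\ell_{j\gamma}|=\omega_\gamma/(4J)$. So the window contributes at least $\frac1{4J}(\frac13-\frac{2r}M)$ to $\|w^\ell\|_1$. Summing over $j$,
$$\|w^\ell\|_1\ge\frac1{12}-\frac{S_\ell}{2N}.$$

By Lemma A.1 and (8), there is $c_\ell\in\mathcal C$ with
$$\int_\ell^{\ell+1}\alpha^{c_\ell}_{\sigma(s/\varepsilon)}(s)\,ds=\frac{\langle v^{c_\ell},w^\ell\rangle}J\ge\frac{48\lambda}\varepsilon\|w^\ell\|_1\ge\frac{48\lambda}\varepsilon\Bigl(\frac1{12}-\frac{S_\ell}{2N}\Bigr).\tag{10}$$

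The first $\ell_0$ rounds contain at most $N\ell_0/12+D$ switches. As $\lambda/\varepsilon\le1/384$, the integrals (10) over these rounds sum to at least $2\lambda\ell_0/\varepsilon-D/16$. The integral over part of a round is at least $-1$, because $|\alpha_i^c|\le2$ and $\alpha_i^c$ vanishes on the second half of each period. Taking $\ell_0=\lfloor\varepsilon t\rfloor$ gives
$$\Lambda(t):=-\lambda t+\int_0^{\varepsilon t}\alpha^{c_{\lfloor s\rfloor}}_{\sigma(s/\varepsilon)}(s)\,ds\ \ge\ \lambda t-B,\qquad B:=1+\frac{1+D}{16}.\tag{11}$$

**• Step-V: storing the words in the initial state.** For each $r\in[n]$, apply Lemma A.2 to the sequence of $r$-th letters of $c_0,c_1,\dots$, and call the resulting solution $z^r$. Put
$$Q(s)=n^{-1/2}\bigl(z^1(s),\dots,z^n(s),0\bigr).$$
Then $dQ/ds=W(s,Q)$ and $\|Q\|\le4$. Moreover $\Theta(Q(s))=c_\ell/\sqrt n$ for $s\in[\ell,\ell+\frac12]$.

Let $x(t)$ be the curve with coordinates
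$$\ln\|x(t)\|=B+\Lambda(t),\qquad s=\varepsilon t\bmod1,\qquad q=Q(\varepsilon t).$$
By (11), $\|x(t)\|\ge e^{\lambda t}\ge1$, so the curve stays in the region where (7) is valid.

In the first half of round $\ell$ we have $\psi_{c_\ell}(q)=1$, and all other $\psi_c(q)$ vanish. In the second half, every $\alpha_i^c(s)$ vanishes. Thus $a_i(x(t))=\alpha_i^{c_\ell}(\varepsilon t)$ throughout the round, and $x(\cdot)$ solves (7).

This is the required trajectory. If $D\le1$, then $\|x(0)\|=e^B\le e^{9/8}<4$. ∎

### B.2. Proof of Theorem 2.3

**• Step-I: parts (a), (c) and (d).** Let $\xi\ne0$ and $h\le1$. For any schedule, put $\bar F=\frac1h\int_0^hF_{\sigma(t)}(\xi)\,dt$. Since $\|x(t;\xi)-\xi\|\le(e^t-1)\|\xi\|$,
$$\|x(h;\xi)-\xi-h\bar F\|\le(e^h-1-h)\|\xi\|\le h^2\|\xi\|.$$
Using $\|\bar F\|\le\|\xi\|$ and $\sqrt{1+u}\le1+u/2$, we obtain
$$\|x(h;\xi)\|\le\|\xi\|\exp\Bigl(h\frac{\langle\xi,\bar F\rangle}{\|\xi\|^2}+\frac32h^2\Bigr).\tag{12}$$

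For round robin take $h=m\tau\le\lambda/3$. Then $\bar F=F(\xi)$, so each sweep multiplies the norm by at most $e^{-\lambda h/2}$. This proves (a).

For independent sampling take $h=\tau$. The variable $\langle\xi,\bar F\rangle/\|\xi\|^2$ lies in $[-1,1]$ and has mean at most $-\lambda$. By (12) and Hoeffding's lemma,
$$\mathbb E\|x(\tau;\xi)\|^p\le\|\xi\|^p\exp\bigl(-p\lambda\tau+\tfrac12p(p+3)\tau^2\bigr).$$
So the inequality (4) holds whenever $(p+3)\tau\le\lambda$. Taking $p=12d\kappa$ and applying Lemma A.3 proves (c).

For (d), take $p=1$. Then $\mathbb E\sum_n\|x(n\tau;\xi)\|<\infty$, so each fixed initial state converges almost surely. Fubini's theorem gives the first assertion. For linear modes, apply this almost sure convergence to the vectors of a basis.

**• Step-II: comparison with the nominal flow.** For (b), take $h=m\tau\le1$, and let $\pi$ be the permutation used in the first sweep. Let $y$ solve $\dot y=F(y)$ with $y(0)=\xi$. Then $\|y(t)\|\le e^{-\lambda t}\|\xi\|$ and $\|y(t)-\xi\|\le t\|\xi\|$.

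The fields $G_i=F_i-F$ are $2$-Lipschitz, vanish at $0$ and sum to zero. With $E(t)=\int_0^tG_{\sigma(s)}(y(s))\,ds$, we have
$$x(t)-y(t)=E(t)+\int_0^t\bigl(F_{\sigma(s)}(x(s))-F_{\sigma(s)}(y(s))\bigr)ds .$$
Gronwall's inequality gives
$$\|x(h)-y(h)\|\le Z:=\|E(h)\|+3\int_0^h\|E(t)\|\,dt.$$
Since $e^{\lambda h}<3$, it follows that
$$\|x(h)\|\le\|\xi\|\exp\bigl(-\lambda h+3Z/\|\xi\|\bigr).\tag{13}$$

**• Step-III: concentration.** Consider vectors $b_{ji}$, $j,i\in[m]$, with $\|b_{ji}\|\le A$ and $\sum_ib_{ji}=0$ for each $j$. For $j\ne l$,
$$\mathbb E\langle b_{j\pi(j)},b_{l\pi(l)}\rangle=-\frac1{m(m-1)}\sum_i\langle b_{ji},b_{li}\rangle\le\frac{A^2}{m-1}.$$
Hence $\mathbb E\|\sum_jb_{j\pi(j)}\|\le\sqrt{2m}\,A$. Composing $\pi$ with a transposition changes the sum by at most $4A$.

Each $E(t)$ is such a sum with $A=2\tau\|\xi\|$: let $b_{ji}$ be the integral of $G_i(y(s))$ over the part of slot $j$ before time $t$. For $E(h)$ we may instead integrate $G_i(y(s))-G_i(\xi)$, because $\sum_jG_{\pi(j)}(\xi)=0$. This gives the smaller value $A=2\tau h\|\xi\|$.

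Consequently $\mathbb EZ\le12\sqrt m\,\tau h\|\xi\|$, and a transposition changes $Z$ by at most $32\tau h\|\xi\|$.

We now use Maurey's martingale argument [Mau79]. Reveal $\pi(1),\dots,\pi(m)$ in turn. For two possible values of the next entry, the completions of $\pi$ correspond bijectively under a transposition. So each increment of the Doob martingale of $Z$ lies, conditionally on the past, in an interval of length $32\tau h\|\xi\|$. Applying Hoeffding's lemma $m$ times in (13) gives
$$\mathbb E\|x(h)\|^p\le\|\xi\|^p\exp\Bigl(-ph\bigl(\lambda-36\sqrt m\,\tau-1152\,p\,m^2\tau^3\bigr)\Bigr).$$

For $p=12d\kappa$, the hypothesis of (b) makes each of the two subtracted terms at most $\lambda/4$. Thus (4) holds, and Lemma A.3 completes the proof. ∎

### B.3. Proof of Theorem 2.5

It suffices to treat $d=2$, since further coordinates can be given the dynamics $\dot x_j=-\lambda x_j$ in every mode. We assign to each order its own trapping annulus.

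**• Step-I: the modes.** For $r\ge2$, let $\mathbf e_r\in\mathbb R^r$ have its first $\lfloor r/2\rfloor$ entries equal to $1$ and the others equal to $-\lfloor r/2\rfloor/\lceil r/2\rceil$. Its entries sum to zero and have moduli in $[\frac12,1]$. With $m_1=\lfloor m/2\rfloor\ge2$, define two vectors in $\mathbb R^m$:
$$A=\mathbf e_m,\qquad B=(\mathbf e_{m_1},-\mathbf e_{m-m_1}).$$

Assign to the permutations $\pi$ of $[m]$ distinct positive multiples $\rho_\pi$ of $10$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. In the coordinates $\rho=\ln\|x\|$ and $\theta=\arg x$, define $F_i$ by
$$\dot\rho=-\lambda+\varepsilon\sum_\pi A_{\pi^{-1}(i)}\,\chi(\rho-\rho_\pi)\sin\theta,\qquad\dot\theta=\varepsilon\sum_\pi B_{\pi^{-1}(i)}\,\chi\bigl(\tfrac{\rho-\rho_\pi}2\bigr)\cos\theta .$$

At most one $\pi$ contributes at any point. Since $F_i=\dot\rho\,x+\dot\theta\,x^\perp$, we have $\|DF_i\|\le\lambda+C\varepsilon$. Fix an absolute $\varepsilon\in(0,1]$ with $C\varepsilon\le\frac12$, and take $\kappa_0\ge8/\varepsilon$.

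The modes are then smooth and $1$-Lipschitz, and they equal $-\lambda x$ on the unit ball. Their average is $-\lambda x$ everywhere. Lemma A.4 gives a system in $\Sigma(2,m,\kappa)$.

**• Step-II: the trapped trajectory.** Let round robin activate input $\pi(j)$ in slot $j$ of each sweep, and let $j(t)\in[m]$ be the slot at time $t$. The function $\zeta(t)=\varepsilon\int_0^tB_{j(t')}\,dt'$ vanishes on
$$\mathcal Z=\{0,m_1\tau\}+m\tau\{0,1,2,\dots\}.$$
Between consecutive points of $\mathcal Z$, its graph is a tent with slopes of modulus at least $\varepsilon/2$, and its sign is that of $A_{j(t)}$. Hence
$$A_{j(t)}\tanh\zeta(t)\ge\tfrac12\tanh\bigl(\tfrac\varepsilon2\operatorname{dist}(t,\mathcal Z)\bigr).\tag{14}$$

Start from $\rho=\rho_\pi+1$ and $\theta=0$. The trajectory never exceeds $\rho_\pi+2$, because $\dot\rho=-\lambda$ at and just above that level. As long as $\rho\ge\rho_\pi-1$, we therefore have $\dot\theta=\dot\zeta\cos\theta$, which integrates to $\sin\theta=\tanh\zeta$.

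Suppose that $\rho$ first reaches $\rho_\pi-1$ at a time $t_2$. Let $t_1<t_2$ be the last earlier time at which $\rho=\rho_\pi+1$. On $[t_1,t_2]$ the radial cutoff equals $1$.

Put $\delta=16\lambda/\varepsilon^2$, so that $\varepsilon\delta/2\le1$. By (14) and the inequality $\tanh u\ge u/2$ on $[0,1]$, we have $\dot\rho\ge-\lambda$ throughout $[t_1,t_2]$, and $\dot\rho\ge\lambda$ wherever $\operatorname{dist}(t,\mathcal Z)\ge\delta$.

Take $c_0\le\varepsilon^2/192$. If $1/\tau\le c_0m\kappa$, consecutive points of $\mathcal Z$ are at least $m\tau/3\ge4\delta$ apart. So intervals of length at most $2\delta$, on which $\dot\rho\ge-\lambda$, alternate with intervals of length at least $2\delta$, on which $\dot\rho\ge\lambda$. This gives
$$\rho(t_2)-\rho(t_1)\ge-2\delta\lambda=-32\lambda^2/\varepsilon^2\ge-\tfrac12,$$
which contradicts $\rho(t_2)-\rho(t_1)=-2$. Hence $\|x(t)\|>e^{\rho_\pi-1}$ for all $t\ge0$. ∎
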